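# Limits of Simulating Reachability: Monadic Transitive-Closure Predicates on Heaps with Two Pointer Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in a heap can be simulated in first-order logic by giving it a relation symbol, together with finitely many other derived predicates. For acyclic heaps, and for heaps with one pointer field, nothing need be lost: finitely many axioms fix the meaning of reachability on finite heaps, and first-order formulas update the predicates after an assignment.

We prove that both properties fail for heaps with two pointer fields, for every finite set of derived predicates definable in monadic transitive-closure logic. The predicates may have any arity and any nesting depth. The results hold even if each field alone forms disjoint lists of at most four nodes, and even if updates are computed by constant-depth, polynomial-size circuits. They follow from a collapse theorem: for every formula of the logic there is an infinite family of strongly connected heaps on which its truth depends only on local information.

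## 1. Introduction

This paper shows that a standard way of reducing reachability to first-order logic cannot be made lossless once heap cells have two pointer fields.

The method underlies the TVLA system [SRW02] and was developed for theorem provers by Lev-Ami, Immerman, Reps, Sagiv, Srivastava and Yorsh [LIR+09]. One chooses finitely many *derived predicates*, defined with transitive closure, and treats them as ordinary relation symbols. Two things are then desirable.

- **Exact axioms:** finitely many first-order sentences, true under the intended interpretation, whose finite models all interpret reachability correctly.
- **Precise updates:** first-order formulas that give the values of the predicates after an assignment in terms of their values before it.

For acyclic heaps, reachability alone has both properties [LIR+09, DS95]. For possibly cyclic heaps with one field it has neither, but a single ternary path predicate restores both [Nel83, Hes03, LIR+09]. For general graphs, Lev-Ami et al. use an infinite induction scheme, and they record that no precise update formula for edge removal was known.

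The one-field case suggests that a cleverer finite vocabulary might handle several fields. We show that none does, as long as the predicates are defined in the logic of these systems, where transitive closure is taken over relations between single nodes. Our contributions are as follows.

**No exact axioms.** Whatever finite set of derived predicates is chosen, every finite set of sound axioms has a finite two-field model that asserts a path where there is none (Theorem 2.1).

**No precise updates.** For every finite set of derived predicates there is a constant $m$ such that reachability after $m$ assignments of null cannot be computed from the old values of the predicates by a first-order formula, or even in $\mathrm{AC}^0$ (Theorem 2.2).

**A collapse theorem.** Both results come from Theorem 3.4, which makes any given formulas local on a large family of heaps. It also implies that the logic cannot in general define a path between two nodes, a spanning tree, or a traversal order (Corollary 5.1).

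The difficulty is that pointer fields are labelled. A strongly connected heap with one named node has no nontrivial automorphism, and a formula can follow any regular pattern of fields in either direction. We therefore construct a junction with three ports that formulas of a given depth perceive as symmetric. A network of such junctions looks like an unlabelled graph, on which the logic is weak. A suitable network is in turn a junction that is symmetric for one more level of depth.

**Outline.** Section 2 gives the setting and states the two main theorems. Section 3 introduces the heaps we use, and Section 4 proves the collapse theorem. Section 5 derives the applications. Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

*Syntax.* The vocabulary consists of two binary symbols $a$ and $b$, the *fields*. Monadic transitive-closure logic, written FO(TC), extends first-order logic by formulas $[\mathrm{TC}_{x,y}\,\varphi](u,v)$. Here $x$ and $y$ are single variables, and $\varphi$ may have other free variables. The *depth* of a formula is the maximal nesting of quantifiers and TC operators, counted together.

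*Semantics.* A *heap* is a finite structure in which $a$ and $b$ are graphs of partial functions. Its elements are *nodes*. The formula above says that a sequence of zero or more $\varphi$-steps leads from $u$ to $v$. We put
$$\mathit{reach}(u,v)\;\equiv\;[\mathrm{TC}_{x,y}\;a(x,y)\lor b(x,y)](u,v).$$
A heap is *strongly connected* if $\mathit{reach}$ holds for all pairs. It is a *short-list heap* if each field, taken alone, forms disjoint acyclic lists of at most four nodes.

### 2.2 Setting

A *set of derived predicates* is a finite set $\mathcal D$ of FO(TC) formulas that contains $\mathit{reach}$. Each formula receives a relation symbol, and the *intended expansion* of a heap interprets that symbol by the formula. Predicates that mention program variables are covered by treating the variables as extra arguments.

**Theorem 2.1.** *Let $\mathcal D$ be a set of derived predicates. Let $\sigma$ be a first-order sentence over $\{a,b\}\cup\mathcal D$ that holds in the intended expansion of every strongly connected short-list heap. Then $\sigma$ holds in some expansion of a short-list heap in which the symbol for $\mathit{reach}$ relates two nodes that no path connects.*

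We say that $\mathcal D$ has *precise update formulas* for `x.b := null` if, for each $\varphi(\bar y)\in\mathcal D$, some first-order formula $\varphi'(x,\bar y)$, evaluated in the intended expansion before the statement, gives the value of $\varphi(\bar y)$ after it.

**Theorem 2.2.** *For every set $\mathcal D$ of derived predicates there is an $m$ such that the following problem has no constant-depth, polynomial-size circuits.*

> *Given the intended expansion of a strongly connected short-list heap and nodes $x_1,\dots,x_m,u,v$, decide whether $v$ is reachable from $u$ after the $b$-fields of $x_1,\dots,x_m$ are set to null.*

*In particular, $\mathcal D$ has no precise update formulas for* `x.b := null`*, even on short-list heaps.*

The last assertion follows from the first, because composing update formulas $m$ times gives a first-order formula, and hence such circuits. The same argument excludes update formulas that use an order and arbitrary arithmetic on addresses. It also excludes history-dependent auxiliary relations, provided that their initial values are FO(TC)-definable.

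### 2.3 Indistinguishable Heaps

We use a form of the Ehrenfeucht–Fraïssé game for transitive closure [Grä92]. Write $(\mathcal A,\bar z)\equiv_0(\mathcal A',\bar z')$ if the two tuples satisfy the same atomic formulas.

A sequence $q_0,\dots,q_{n'}$ in $\mathcal A'$ *matches* a sequence $p_0,\dots,p_n$ in $\mathcal A$ *at depth $d$* if

- $\bar zp_0\equiv_d\bar z'q_0$ and $\bar zp_n\equiv_d\bar z'q_{n'}$, and
- for every $j<n'$ there is an $i<n$ with $\bar zp_ip_{i+1}\equiv_d\bar z'q_jq_{j+1}$.

Write $(\mathcal A,\bar z)\equiv_{d+1}(\mathcal A',\bar z')$ if $\equiv_d$ holds and every nonempty finite sequence in either heap has a match at depth $d$ in the other. Each $\equiv_d$ is an equivalence relation.

**Lemma 2.3.** *Tuples related by $\equiv_d$ satisfy the same formulas of depth at most $d$. Moreover, $\equiv_d$ is preserved when one of the following operations is applied to both sides:*

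1. *reordering the tuple or dropping entries;*
2. *adding or deleting an edge between two entries of the tuple;*
3. *taking the disjoint union with a fixed heap $\mathcal B$ and appending a fixed tuple from $\mathcal B$.*

*Proof.* All claims are proved by induction on $d$. An existential witness is a sequence with one entry. A witness for a TC formula is a sequence, and any match of it is again a witness.

For (1) and (2), a match before the operation remains a match after it, by the induction hypothesis. For (3), keep the entries of a sequence that lie in $\mathcal B$, and replace each maximal block outside $\mathcal B$ by a match. The induction hypothesis and (1) apply to the two ends and to every step. For a step between the two summands, use the condition on the ends of the block. ∎

## 3. Routers and Skeletons

### 3.1 Routers

A *ring* is a directed cycle of twelve nodes $c_1,\dots,c_{12}$. The edge leaving $c_j$ is a $b$-edge for odd $j$ and an $a$-edge for even $j$. A ring has three *ports*. Port $i$ consists of the *exit* $c_{4i-2}$ and the *entry* $c_{4i-1}$. To *link* two ports is to add a $b$-edge from the exit of each to the entry of the other.

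An *assembly* is obtained from disjoint rings by linking some of their ports in disjoint pairs. Every assembly is a short-list heap. A connected assembly is strongly connected, since links run in both directions.

**Definition 3.1.** A *router* $R$ is a connected assembly with three distinguished unlinked ports $P_1,P_2,P_3$. It is *$d$-symmetric* if, for every permutation $\pi$,
$$(R,P_1P_2P_3)\equiv_d(R,P_{\pi1}P_{\pi2}P_{\pi3}).$$

A single ring is a $0$-symmetric router.

### 3.2 Skeletons

Let $W=\langle s_1,s_2,s_3\mid s_1^2=s_2^2=s_3^2=1\rangle$. Let $N$ be a normal subgroup of finite index whose nontrivial elements all have even length at least four. The Cayley graph of $W/N$, with edges $\{v,vs_i\}$, is a *skeleton*.

A skeleton is a simple, connected, vertex-transitive cubic graph. It is bipartite, and each vertex has a *parity*. Since $W$ is residually finite, there are skeletons of arbitrarily large girth. We use *vertex* for skeletons and *node* for heaps.

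A *frame* at a vertex numbers its three edges by $1,2,3$. A *framing* $\lambda$ chooses a frame $\lambda_v$ at each vertex $v$. The heap $X_\lambda[R]$ has a copy of the router $R$ at each vertex of the skeleton $X$. Each edge of $X$ links the two ports named by its numbers at its two ends. This heap is a connected assembly. We write $X[R]$ when the framing is the *natural* one, which gives $\{v,vs_i\}$ the number $i$.

We use a theorem of Nedela and Škoviera [NŠ95]: *in a finite connected vertex-transitive cubic graph of girth $g$, no set of fewer than $g$ edges separates two cycles.* A walk is *non-backtracking* if it never uses the same edge twice in succession.

**Lemma 3.2.** *For all $k$ and $r$ there are $r'\ge r$ and $g$ with the following property. Let $Z$ be a set of at most $k$ vertices in a skeleton of girth at least $g$. Let $f,f'$ be directed edges whose ends are at distance more than $r'$ from $Z$. Then, for every sufficiently large length allowed by parity, some non-backtracking walk of that length begins with $f$, ends with $f'$, and stays at distance more than $r$ from $Z$.*

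*Proof.* Delete the vertices within distance $r$ of $Z$. There are at most $c=3k2^r$ of them. Then repeatedly delete vertices of remaining degree at most one, and call the result $C$.

Each further deletion lowers the number of edges between deleted and remaining vertices. So there are at most $3c$ further deletions, and at most $3c$ edges leave $C$. All deleted vertices lie within distance $r'=r+3c$ of $Z$. Every component of $C$ contains a cycle, so $C$ is connected if $g>3c$. For large $g$, it also contains two adjacent vertices that have degree three in $C$.

Consider the non-backtracking random walk on the directed edges of $C$. Its transition graph is weakly connected. Indeed, the six directed edges at a vertex of degree three are weakly connected, and all other edges lie on the paths joining such vertices. The transition matrix is doubly stochastic, so the transition graph is strongly connected.

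It remains to find its period. The edges entering a vertex $v$ of degree three have pairwise common successors, so they lie in one cyclic class $\theta(v)$. For adjacent vertices $u,v$ of degree three we get $\theta(v)=\theta(u)+1$ and $\theta(u)=\theta(v)+1$. Hence the period divides two, which proves the lemma. ∎

### 3.3 Diagrams

Fix a router $R$. A *point* of a skeleton is a triple $(v,\mu,x)$, where $v$ is a vertex, $\mu$ is a frame at $v$, and $x$ is a node of $R$. The nodes of $X_\lambda[R]$ are the points with $\mu=\lambda_v$. The *kind* of a point consists of $x$ and the parity of $v$. Distances between points are measured between their vertices. A tuple of points is *coherent* if any two entries at the same vertex have the same frame.

Suppose that the girth exceeds $2\rho$. The *$\rho$-diagram* of a coherent tuple records the kind of each entry and, for each ordered pair of entries $p,q$:

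- the word "far", if their distance exceeds $\rho$;
- otherwise their distance and, if it is positive, the number that the frame of $p$ gives to the first edge of the shortest path to $q$.

For fixed $R$, $\rho$ and tuple length, there are finitely many diagrams.

**Lemma 3.3.** *Let $\rho'=(k+1)(2r+1)$ with $r\ge1$. Suppose two coherent $k$-tuples, in skeletons of girth more than $2\rho'$, have the same $\rho'$-diagram. Then an isomorphism between their $r$-neighbourhoods preserves parity and carries one tuple, with its frames, to the other.*

*Proof.* The diagram determines which entries lie in the same component of the neighbourhood. Each component has diameter less than $\rho'$, so it is a tree whose paths are shortest paths of the skeleton. The distances between its entries determine the subtree that they span. The diagram also gives the frame numbers of the edges of this subtree at the entries. The isomorphism of spanned subtrees therefore extends, respecting frames, because all degrees are three. ∎

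This isomorphism preserves distance from the tuple. It also preserves the $\rho$-diagrams of tuples of points within distance $r-\rho$ of the tuple.

**Theorem 3.4 (Collapse).** *For every finite set $\mathcal D$ of* FO(TC) *formulas there are a router $R$ and numbers $\rho,g$ with the following property. If $X,X'$ are skeletons of girth at least $g$, then tuples in $X[R]$ and $X'[R]$ with the same $\rho$-diagram satisfy the same formulas of $\mathcal D$.*

## 4. Proof of the Collapse Theorem

We show that a $d$-symmetric router makes $\equiv_d$ local, and then use this locality to build a $(d+1)$-symmetric router. In each proof the girth is chosen last. It is large enough that all balls considered are trees, and that vertices of both parities lie outside any specified bounded number of such balls.

### 4.1 From Symmetry to Locality

A *chain* is a nonempty finite sequence of points in which each consecutive pair, or *step*, is coherent. Thus a chain may return to a vertex with a different frame. A step is a *jump* if its points are more than $\rho$ apart.

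The first lemma says that a jump-free chain that travels far can be made to travel anywhere.

**Lemma 4.1.** *Given $R$, $\rho$ and $k$, there are $D$, $r_1\ge\rho$ and $g$ such that the following holds for skeletons $X,X'$ of girth at least $g$.*

*Suppose a jump-free chain in $X$ contains a point at distance more than $D$ from its first point. Let $\Delta$ be the set of $\rho$-diagrams of its steps. Let $Z'$ be a set of at most $k$ vertices of $X'$, and let $q,q'$ be points at distance more than $r_1$ from $Z'$, of the same kinds as the first and last points of the chain.*

*Then some chain from $q$ to $q'$ has all its step diagrams in $\Delta$ and stays at distance more than $\rho$ from $Z'$.*

*Proof.* A jump-free chain determines a walk, obtained by joining consecutive vertices by shortest paths. Divide this walk into maximal *runs* of consecutive traversals of one edge. An odd run crosses its edge, and an even run returns to its starting vertex. The *span* of the chain is the number of odd runs. It is at least the distance between the two ends, and has the same parity as that distance.

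Fix a set of step diagrams and the kinds of the two ends. Consider all jump-free chains that conform to these data, in all skeletons of girth more than $2\rho$. Their spans are either bounded or unbounded. There are finitely many choices of data, so one number $D_0$ bounds all the bounded cases. Put $D=2D_0$. Take $r'$ from Lemma 3.2 with $r=\rho+1$, and put $r_1=r'+1$.

Suppose first that the ends of the given chain are more than $D_0$ apart. We may then replace it by a chain with step diagrams in $\Delta$, ends of the same kinds, and span $\ell$ as large as we wish. We construct a walk from $q$ to $q'$ with the same sequence of run lengths.

The runs up to and including the first odd run all start at the first vertex. For these runs, use the edges at $q$ with the same frame numbers. Treat the runs from the last odd run onwards likewise at $q'$. This prescribes the edges of the first and last odd runs. For large $\ell$, Lemma 3.2 gives a non-backtracking walk of length $\ell$ with these first and last edges, at distance more than $\rho+1$ from $Z'$. Use its edges for the odd runs.

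Between consecutive odd runs, on distinct edges $f,f'$ at a vertex $v$, we must insert a prescribed number of even runs on edges at $v$. Consecutive runs must use different edges. This is possible because a triangle has walks of every positive length between any two distinct corners. The completed walk stays at distance more than $\rho$ from $Z'$.

The new walk backtracks at exactly the same positions as the old one. So the pieces corresponding to steps are again shortest paths. Place the points of the chain at the corresponding positions, keeping their router nodes. For each intermediate block of consecutive points at one vertex, choose a frame that gives the arriving and departing edges their old numbers. Such a frame exists, because these two edges coincide in the new walk exactly when they did in the old one. The first and last blocks take the frames of $q$ and $q'$. Every step keeps its diagram.

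Finally, suppose that the ends are at most $D_0$ apart. Some point of the chain is then more than $D_0$ from both ends. Cut the chain there, and apply the first case to both halves. They may meet at any point of the right kind at distance more than $r_1$ from $Z'$. ∎

Now let $R$ be $d$-symmetric. A coherent tuple $\bar z$ is a tuple of nodes of $X_\lambda[R]$ for every $\lambda$ that agrees with its frames. Changing $\lambda$ at a vertex not used by $\bar z$ permutes the ports of one copy of $R$. By Lemma 2.3, this preserves $\equiv_d$. Hence $\equiv_e$ is well defined on coherent tuples for all $e\le d$.

**Proposition 4.2.** *Let $R$ be $d$-symmetric. For all $e\le d$ and $k$ there are $\rho,g$ such that, in skeletons of girth at least $g$, coherent $k$-tuples with the same $\rho$-diagram are related by $\equiv_e$.*

*Proof.* We use induction on $e$. For $e=0$, take $\rho=1$.

Let $e<d$, and let $\rho$ work at depth $e$ for tuples of length at most $k+2$. Take $D$ and $r_1$ from Lemma 4.1, and put $r_2=r_1+\rho+2D$. Let $\bar z$ in $X$ and $\bar z'$ in $X'$ have the same $\rho'$-diagram, where $\rho'$ comes from Lemma 3.3 with $r=r_2+\rho$. Write $Z,Z'$ for their sets of vertices, and $h$ for the isomorphism of their neighbourhoods.

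Fix framings $\lambda,\lambda'$ that agree with the two tuples. By symmetry, it suffices to match an arbitrary sequence in $X_\lambda[R]$ at depth $e$. We first transfer it to a chain in $X'$, and then correct the frames.

*Step 1: transferring the sequence.* Call a point *inner* if it is within distance $r_1$ of $Z$, and *outer* otherwise. Map the inner points by $h$.

Divide the remaining points into *stretches*, the maximal jump-free segments of outer points. The first point of a stretch is *tied* if it is preceded by a step that is not a jump. Define tied last points similarly. The other point of such a step is inner, so a tied end is within distance $r_1+\rho$ of $Z$. A stretch is *confined* if it stays within distance $D$ of its first point. There are three cases.

1. A confined stretch with a tied end lies within distance $r_2$ of $Z$. Map it by $h$.
2. A confined stretch with no tied end is copied by a parity-preserving isomorphism between balls of radius $D+\rho$. Place the whole copy at distance more than $r_2+\rho$ from $Z'$.
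3. A stretch that is not confined is replaced using Lemma 4.1. Map its tied ends by $h$. Place its other ends at points of the same kinds, at distance more than $r_2+\rho$ from $Z'$.

Make these choices from left to right. Whenever the first point of a stretch is placed freely, put it more than $\rho$ away from the preceding new point.

We check that every new step, together with $\bar z'$, has the $\rho$-diagram of an old step together with $\bar z$. This holds when both points were mapped by $h$. It holds inside the stretches of cases 2 and 3, whose old and new points are far from the tuples. Every remaining step comes from a jump with a freely placed end. That end is far from the tuple before and after the transfer, and our placement ensures that the step is still a jump.

The first and last points of the sequence also keep their diagrams over the tuples. All new steps are coherent with $\bar z'$. By the induction hypothesis, the new chain satisfies the conditions for a match at depth $e$, except that its frames may differ from $\lambda'$.

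*Step 2: correcting the frames.* Consider a maximal block of consecutive points at one vertex $v$, with common frame $\mu\ne\lambda'_v$. Then $v\notin Z'$. List the edges at $v$ in a fixed order. Let $R^\mu$ and $R^{\lambda'_v}$ denote $R$ with its ports listed in the corresponding orders.

Since $e+1\le d$, we have $R^\mu\equiv_{e+1}R^{\lambda'_v}$. So the router nodes of the block have a match at depth $e$ in $R^{\lambda'_v}$. Substitute this match for the block, with frame $\lambda'_v$. By Lemma 2.3, each new step inside the block is $\equiv_e$-equivalent over $\bar z'$ to an old one. The same holds for the steps entering and leaving the block, and for its two ends.

After every block has been treated, the chain is a sequence of nodes of $X'_{\lambda'}[R]$. It is the required match. ∎

### 4.2 From Locality to Symmetry

To gain one level of depth, we choose three places in a large network. All pairs of them will behave alike, and none will obstruct the paths between the other two. The latter property requires paths that are short compared with the network.

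**Lemma 4.3.** *Let $V=\mathbb Z_2^\kappa$ act freely by automorphisms on a finite directed graph $\Pi$, with $t$ orbits. Let $O$ be a set of vertices, and put $\Lambda=t(\kappa+1)$. Every shortest path in $\Pi-O$ has at most*
$$t\Bigl(2\Lambda+1+\sqrt{2\Lambda\,|O|\,|V|}\Bigr)$$
*vertices.*

*Proof.* We write $V$ multiplicatively. First, a shortest path in $\Pi$ itself has at most $\Lambda$ vertices. A longer path visits some orbit $\kappa+2$ times. Each of the $\kappa+1$ segments between these visits moves its starting vertex by an element of $V$. Some nonempty subfamily of these elements has product $1$. Delete the corresponding segments and translate the others so that they join up. This shortens the path and preserves its ends.

Now let $P$ be a shortest path in $\Pi-O$, and suppose that it visits the orbit $Vp$ exactly $j$ times. For each $u\in V$ such that $up$ is reachable from $p$ in $\Pi$, fix a path $Q_u$ from $p$ to $up$ with at most $\Lambda$ vertices. If $P$ visits $wp$ and later $w'p$, the translate $wQ_{ww'}$ joins these two vertices. If the visits are at least $\Lambda$ steps apart, this translate must meet $O$, by minimality of $P$.

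For each $u$, at most $\Lambda|O|$ translates of $Q_u$ meet $O$. Counting pairs of visits gives
$$\binom j2\le j\Lambda+\Lambda\,|O|\,|V|.$$
Hence $j\le2\Lambda+1+\sqrt{2\Lambda|O||V|}$. Summing over the orbits completes the proof. ∎

**Proposition 4.4.** *For every $d$ there is a $d$-symmetric router.*

*Proof.* The ring serves for $d=0$. Let $R$ be $d$-symmetric. Take $\rho,g$ from Proposition 4.2 for depth $d$ and tuples of length at most $14$. These data are now fixed.

*The network.* Let $W/N$ be a skeleton of girth at least $g$ with $n$ vertices, where $n$ will be large. The group $N$ is the fundamental group of this cubic graph, so it is free of rank $\kappa=n/2+1$. The subgroup $N'$ generated by the squares and commutators of $N$ is characteristic in $N$, and hence normal in $W$. Thus $U=W/N'$ is a skeleton of girth at least $g$.

The group $V=N/N'\cong\mathbb Z_2^\kappa$ acts on $U[R]$ by left multiplication. The action is free, preserves diagrams, and has $n|R|$ orbits.

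For $u\in V$, let $\bar z_u$ list the four nodes of the link between the vertices $u$ and $us_1$. The *zone* $O_u$ consists of all nodes within distance $\rho$ of $\bar z_u$. Its size is bounded independently of $n$. We list $\bar z_u$ and $O_u$ as the translates of fixed listings of $\bar z_1$ and $O_1$.

*Passages.* A *specification* is a triple $(\alpha,\Delta,\beta)$, where $\alpha,\beta$ are $\rho$-diagrams of tuples of length $|O_1|+1$, and $\Delta$ is a set of $\rho$-diagrams of pairs. Let $u,v\in V$, possibly equal. A *passage* from $u$ to $v$ with this specification is a nonempty sequence $q_1,\dots,q_j$ of nodes outside $O_u\cup O_v$ such that

- the tuple $O_uq_1$ has diagram $\alpha$;
- every step has its diagram in $\Delta$, with jumps allowed;
- the tuple $O_vq_j$ has diagram $\beta$.

Let $S(u,v)$ be the set of specifications of passages from $u$ to $v$. The number of possible values of $S(u,v)$ is bounded independently of $n$. Translation shows that $S(u,u)$ does not depend on $u$. Translation by $uv$ exchanges $u$ and $v$, so
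$$S(u,v)=S(v,u).$$

For each specification in $S(u,v)$, choose a shortest passage. Let $K(u,v)$ be the set of all nodes on the chosen passages. Apply Lemma 4.3 with $O=O_u\cup O_v$ to the graph whose edges are the pairs with diagram in $\Delta$. Uniformly in $u$ and $v$, we obtain
$$|K(u,v)|\le n^{O(1)}\sqrt{|V|}=o(|V|).$$

*Choosing the ports.* By Ramsey's theorem there is an $M$, independent of $n$, such that any $M$ distinct elements of $V$ include three whose pairs all have the same value of $S$. Choose $M$ elements independently and uniformly at random.

A random zone meets a fixed set $K$ with probability at most $|O_1||K|/|V|$. Two random elements are within distance $3\rho+2$ with probability $O(1/|V|)$. For large $n$, a union bound followed by Ramsey's theorem therefore gives $u_1,u_2,u_3\in V$ such that:

1. their pairwise distances exceed $3\rho+2$, so nodes in different zones are far from each other;
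2. $O_{u_l}$ is disjoint from $K(u_i,u_j)$ whenever $l\notin\{i,j\}$, including when $i=j$;
3. $S(u_i,u_j)$ is the same for all $i\ne j$.

*Symmetry.* For a permutation $\pi$, put $\bar z=\bar z_{u_1}\bar z_{u_2}\bar z_{u_3}$ and $\bar z^\pi=\bar z_{u_{\pi1}}\bar z_{u_{\pi2}}\bar z_{u_{\pi3}}$. We claim that
$$(U[R],\bar z)\equiv_{d+1}(U[R],\bar z^\pi).\tag{$*$}$$
The two tuples have the same $\rho$-diagram, so they are related by $\equiv_d$.

Given a sequence, translate each of its nodes in $O_{u_i}$ to the corresponding node of $O_{u_{\pi i}}$. Next consider a maximal segment outside the three zones. Suppose it is preceded by a node of $O_{u_i}$ and followed by a node of $O_{u_j}$. If either neighbour is missing, take the corresponding index to be $1$.

The segment is a passage from $u_i$ to $u_j$, with $\Delta$ the set of its own step diagrams. Since $S(u_i,u_j)=S(u_{\pi i},u_{\pi j})$, we can replace it by the chosen passage from $u_{\pi i}$ to $u_{\pi j}$ with the same specification. By (2), the replacement avoids all three zones.

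Every new step, together with $\bar z^\pi$, now has the $\rho$-diagram of an old step together with $\bar z$. For steps between zone nodes, this follows from translation invariance and (1). For all other steps it follows from the specifications, since nodes outside the zones are far from both tuples. The ends of the sequence keep their diagrams for the same reasons. By the choice of $\rho$, the new sequence is a match at depth $d$. The opposite direction is symmetric, which proves $(*)$.

Finally, let $R'$ be $U[R]$ with the three chosen links removed. Its $i$-th distinguished port is port $1$ of the copy of $R$ at $u_i$. The three deleted edges of $U$ are disjoint, so every component of the remaining graph contains a cycle. By [NŠ95] there is only one component, so $R'$ is a router. It is $(d+1)$-symmetric by $(*)$ and Lemma 2.3. ∎

*Proof of Theorem 3.4.* Let $d$ bound the depths of the formulas in $\mathcal D$. Take a $d$-symmetric router from Proposition 4.4, and apply Proposition 4.2 and Lemma 2.3. ∎

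## 5. Applications

In Sections 5.1 and 5.2, let $R,\rho,g$ be given by Theorem 3.4 for $\mathcal D$. For each $\varphi\in\mathcal D$ there is then a finite set $\Delta_\varphi$ of diagrams such that, whenever $X$ has girth at least $g$, a tuple in $X[R]$ satisfies $\varphi$ exactly when its $\rho$-diagram lies in $\Delta_\varphi$.

### 5.1 Exact Axioms

We use the threshold form of Hanf's theorem [FSV95]. For every first-order sentence and degree bound there are $r$ and $t$ such that two structures within that bound agree on the sentence, provided each isomorphism type of $r$-neighbourhood occurs equally often in both, or at least $t$ times in both.

*Proof of Theorem 2.1.* Add to $X[R]$ a unary predicate for each kind, and call the result $\mathcal A$. Let $\mathcal B$ consist of two disjoint copies of $\mathcal A$, where nodes in different copies count as far. In both structures, interpret each $\varphi\in\mathcal D$ by the condition "the diagram lies in $\Delta_\varphi$".

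This condition is first-order, by a formula independent of $X$. The kinds identify the links between routers and their port numbers, and each router is connected and of fixed size. Substituting these formulas into $\sigma$ gives a first-order sentence $\sigma^*$. On $\mathcal A$ our interpretation is the intended one, so $\mathcal A\models\sigma^*$.

The even elements of the group of $X$ act freely on $\mathcal A$ by automorphisms. Each neighbourhood type that occurs in $\mathcal A$ therefore occurs at least $|X|/2$ times. The same types occur in $\mathcal B$, so $\mathcal B\models\sigma^*$ when $X$ is large.

Thus our interpretation on $\mathcal B$ satisfies $\sigma$. Since $X[R]$ is strongly connected, $\Delta_{\mathit{reach}}$ contains every diagram of a far pair. So the symbol for $\mathit{reach}$ relates nodes in different copies. ∎

### 5.2 Precise Update

We use skeletons shaped like long closed tubes. A tube has a cross-section of constant size, so a constant number of deletions cuts it in two.

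*Proof of Theorem 2.2.* Let $\delta$ map $W$ onto the infinite dihedral group $\langle s_1,s_2\rangle$ by sending $s_3$ to $1$. Choose a skeleton $W/N$ of girth at least $g$. After intersecting $N$ with $\delta^{-1}\langle s_1s_2\rangle$, we may assume that $\delta(N)$ is a nontrivial subgroup of $\langle s_1s_2\rangle$. Identify $\delta(N)$ with $\mathbb Z$.

Every subgroup of $\langle s_1s_2\rangle$ is normal in the dihedral group. So for each $L\ge1$, the group $N_L=\{x\in N:\delta(x)\in L\mathbb Z\}$ is normal in $W$, and $X_L=W/N_L$ is a skeleton of girth at least $g$.

Choose a set $T$ of coset representatives for $N$, and fix $\tau_0\in T$. If $\tau s_i=x\tau'$ with $x\in N$ and $\tau'\in T$, put $\nu(\tau,i)=\delta(x)$. Then $X_L$ has vertex set $\mathbb Z_L\times T$, with
$$(j,\tau)\,s_i=(j+\nu(\tau,i),\,\tau').$$
Call $j$ the *column* of a vertex. The same rule defines a connected graph on $\mathbb Z\times T$. In that graph, fix a path $Q$ from $(0,\tau_0)$ to $(1,\tau_0)$. Choose $c\ge1$ so that $|\nu|\le c$ and $Q$ stays in columns $-c,\dots,c$. Put $m=12c|T|$.

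We reduce parity to the problem in the theorem. Given $w\in\{0,1\}^n$, let
$$y_1\cdots y_\ell=0^{2c}\,w\,w\,0^{2c}.$$
On the pairs $(i,t)$ with $0\le i\le\ell$ and $t\in\{0,1\}$, define a successor function by
$$(i-1,t)\mapsto(i,\,t\oplus y_i),\qquad(\ell,t)\mapsto(0,\,1-t).$$
Since $y$ contains an even number of ones, this is a single cycle of length $L=2(\ell+1)$. It consists of two *arcs*, which begin at $(0,0)$ and $(0,1)$. Use this cycle in place of $\mathbb Z_L$ to name the columns. We obtain a heap $G_w\cong X_L[R]$ whose universe depends only on $n$ and has size $O(n)$.

For a fixed tuple of nodes, the edges among them and their $\rho$-diagram depend on a bounded number of bits of $w$. By Theorem 3.4, *every bit of the intended expansion of $G_w$ therefore depends on a bounded number of bits of $w$.*

Delete all links between routers that have an end in a column $(i,t)$ with $i<c$. This sets at most $m$ $b$-fields to null, and repeating a node makes the number exactly $m$. These fields do not depend on $w$, because $y$ begins and ends with $2c$ zeros. Since $|\nu|\le c$, no remaining link joins the two arcs.

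Let $u$ and $v$ be nodes at the vertices $((2c,0),\tau_0)$ and $((2c+n,0),\tau_0)$. If $w$ has odd parity, they lie on different arcs, and no path connects them after the deletions. If $w$ has even parity, they lie on the same arc. In that case $n$ translates of $Q$ join their vertices, using only columns with $c\le i\le\ell$. Routers are strongly connected, so $v$ is still reachable from $u$.

Constant-depth, polynomial-size circuits for our problem would thus give such circuits for parity. These do not exist [Ajt83, FSS84]. ∎

### 5.3 Paths and Traversals

**Corollary 5.1.** *For every* FO(TC) *formula $\varphi(\bar z,x,y)$ there are a constant $c$ and arbitrarily large strongly connected short-list heaps in which, whatever the values of $\bar z$, the formula linearly orders no set of more than $c$ nodes.*

*Proof.* Apply Theorem 3.4 to $\varphi$. Any sufficiently large set of nodes of $X[R]$ contains two nodes $p,q$ of the same kind that are far from each other and from $\bar z$. The tuples $\bar zpq$ and $\bar zqp$ have the same diagram, so $\varphi$ holds of both or of neither. ∎

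The transitive closure of a simple path orders its nodes, and the transitive closure of a rooted tree orders each branch. Large short-list heaps have large diameter. Hence no formula, even with freely chosen parameters, defines in all these heaps the edges of a rooted spanning tree, or of a simple path between any two given nodes.

### 5.4 Scope of the Results

The positive results recalled in the introduction show that two fields are needed, and that the fields together must be allowed to form cycles.

A restriction on the logic is also needed. Least-fixed-point logic defines, for each node $r$, the breadth-first order of the nodes reachable from $r$. This predicate has exact axioms: the ordered set begins with $r$ and is closed under both fields, and each later member is pointed to by an earlier one. So Theorem 2.1 fails for that logic.

The circuit bound of Theorem 2.2 fails for it as well. Datta et al. [DKM+18] maintain reachability by first-order updates, starting from an empty graph. Insert the edges of a strongly connected heap in the order given by a breadth-first search from $r$. The resulting auxiliary relations are polynomial-time queries of the heap and $r$. Since an order is definable, they are definable with least fixed points [Imm99]. The same argument shows that extending the circuit bound to a logic expressing all NL queries on these heaps would prove $\mathrm{NL}\ne\mathrm P$.

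## 6. Related Work

**First-Order Simulation of Reachability.** Our questions come from [LIR+09]. That paper proves exactness on finite models for its unfolding axiom on acyclic graphs, for Nelson's axioms [Nel83] on functional graphs, and for its induction scheme on all graphs. Theorem 2.1 shows that, for two fields, finitely many FO(TC) predicates and axioms cannot replace the scheme. Finite differencing [RSL10] derives update formulas for TVLA automatically. By Theorem 2.2, no choice of FO(TC) instrumentation predicates makes first-order updates of reachability precise on all two-field heaps.

**Dynamic Complexity.** Earlier lower bounds for maintaining reachability restrict the auxiliary data, for example to unary relations [DLW95, DS98], or forbid quantifiers in updates [ZS15]. The closest setting is that of Grädel and Siebertz [GS12], where the initial structure is arbitrary and the auxiliary relations are logically defined. They give positive results for undirected reachability, and lower bounds for equal cardinality and tree isomorphism. Theorem 2.2 concerns reachability itself, with arbitrary arities and full first-order updates, on heaps of bounded degree. It is consistent with [DKM+18], where the auxiliary relations need not be FO(TC)-definable from the current graph.

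**Lower Bounds for Transitive Closure.** Lemma 2.3 is a simple form of the composition theorem of Gheerbrant and ten Cate [GtC12]. The use of Cayley graphs of small exponent to confine a walking machine goes back to Cook and Rackoff [CR80]. Hofmann and Schöpp [HS09] developed it to cover deterministic transitive closure on locally ordered graphs, a setting introduced by Etessami and Immerman [EI95]. Their conclusion is that reachability cannot be expressed, whereas our logic expresses it directly.

Gadgets that confuse nondeterministic tree-walking automata are due to Bojańczyk and Colcombet [BC08], and ten Cate and Segoufin [tCS10] extended the method to monadic transitive closure on trees. We borrow the general plan of nesting gadgets. A traversal order is definable on ordered trees, however, so a fully symmetric junction needs a different construction. We know of no earlier one.

## 7. Conclusion

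Finitely many monadic transitive-closure predicates can give exact axioms and precise updates for reachability over one pointer field, but not over two. For unrestricted two-field heaps, a verifier based on this logic must therefore accept imprecision, generate axioms or predicates as needed, or use auxiliary state that the logic cannot define.

Our routers are very large, so the theorems do not say that the method fails on any particular practical data structure. Several questions remain.

- Do the theorems hold for planar heaps?
- Do they survive when transitive closure may be taken over pairs of nodes?
- How fast must the number $m$ in Theorem 2.2 grow with the size of the derived predicates?
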